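\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Exact Functional Differencing\\ in Panels of Random Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Many nonlinear panel data models have no informative moment condition that is free of the fixed effects, for any fixed number of periods $T$. Bias correction, in turn, is justified only as $T\to\infty$. We show that the incidental parameter problem has an exact solution when $T$ varies exogenously across units with a fixed distribution satisfying
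$$\textstyle\sum_{t\ge1}t^{-3/2}\sqrt{-\log\Pr(T\ge t)}<\infty .$$
Exact moment functions with finite variance then exist in every binary choice model with an analytic link, with unrestricted effects and unrestricted feedback, and they yield a $\sqrt n$-consistent, asymptotically normal estimator. The mean panel length can be arbitrarily close to one. The condition is sharp. In a probit model, for regular tails, it is necessary and sufficient both for $\sqrt n$-consistent estimation and for approximate functional differencing to have a non-zero limit. If the effects are bounded, a small constant attrition rate suffices, also for average effects.
\end{abstract}

\noindent{\bf Keywords:} Unbalanced panels, incidental parameters, functional differencing, feedback, quasi-analyticity

\medskip\noindent{\bf JEL classification code:} C23

\section{Introduction}

Fixed effects allow a panel data model to absorb arbitrary time-invariant heterogeneity. In nonlinear models they also cause the incidental parameter problem of Neyman and Scott (1948). The available remedies differ in how they treat the number of periods, $T$.

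The first holds $T$ fixed and seeks moment conditions that are exactly free of the effects. Conditional logit (Rasch 1960) is the classic example, and functional differencing (Bonhomme 2012) is the general method. Such conditions are scarce. With two periods, the logit is essentially the only binary choice model with positive information (Chamberlain 2010). With a binary predetermined regressor, point identification generically fails at every $T$, even for the logit (Bonhomme, Dano, and Graham 2023).

The second lets $T$ grow with the number of units, $n$. Hahn and Newey (2004) and Dhaene and Jochmans (2015) remove the leading terms of the bias, and Bonhomme, Jochmans, and Weidner (2024) remove it to any fixed order. Beyhum, Dhaene, Pakel, and Weidner (2026) obtain an exponentially small bias for average effects in models without feedback. These results require the panel length to diverge, as does the corresponding theory for unbalanced panels (Czarnowske and Stammann 2026).

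Dhaene and Weidner (2023) connect the two remedies by an iterated bias correction whose limit is functional differencing. The limit is non-zero only if a certain matrix $Q$, indexed by the possible outcomes, is singular. For the probit model they find that $Q$ comes ever closer to singularity as the outcome space grows, without reaching it, so some bias always remains. This suggests asking whether the correction can be completed on an infinite outcome space. An unbalanced panel supplies such a space, once the length of a unit's history is counted as part of its outcome.

We answer this question for lengths that are drawn, independently of the effects and histories, from a distribution that does not change with $n$. Everything turns on the condition
\begin{equation}
\sum_{t=1}^\infty t^{-3/2}\sqrt{\omega(t)}<\infty,\qquad \omega(t):=-\log\Pr(T\ge t). \tag{U}
\end{equation}
It holds if $\omega(t)=O(t/\log^{2+\epsilon}t)$ for some $\epsilon>0$, and it fails if $\omega(t)\sim t/\log^2t$. It is thus compatible with $T$ having all moments and a mean arbitrarily close to one.

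Under (U) we construct exact moment functions for every binary choice model with an analytic link, allowing for lagged outcomes and arbitrary feedback (Theorem~\ref{th:exact}). They give a $\sqrt n$-consistent, asymptotically normal estimator (Theorem~\ref{th:est}). Conversely, in the probit example of Dhaene and Weidner, and under a mild monotonicity restriction on $\omega$, the failure of (U) rules out both informative moment functions and $\sqrt n$-consistent estimation (Theorem~\ref{th:nec} and Corollary~\ref{cor}). To our knowledge, these are the first $\sqrt n$ results for general links, with unrestricted effects and feedback, in which the average panel length stays bounded. They cannot be obtained by bias-correcting the longest histories alone, because the share of units retained would have to vanish.

Three ideas are borrowed. Randomly truncated telescoping sums are a standard debiasing device in simulation (McLeish 2011; Rhee and Glynn 2015; Blanchet and Glynn 2015). For i.i.d.\ coin tosses, the link between the smoothness of a function of the success probability and the tail of the number of tosses needed to simulate it comes from work on Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005; Holtz, Nazarov, and Peres 2011). Finally, our cutoff functions and our necessity argument adapt classical constructions from the theory of quasi-analytic functions, due to Denjoy, Carleman, and Beurling (see Koosis 1988).

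Section~\ref{sec:setup} presents the model and Section~\ref{sec:idea} the main idea. Section~\ref{sec:exact} constructs the moment functions, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:nec} gives the converse. Sections~\ref{sec:remarks} and~\ref{sec:concl} contain remarks and conclusions. All proofs are in the appendix.

\section{Setup}
\label{sec:setup}

Units $i=1,\ldots,n$ are i.i.d., and we usually omit the index $i$. A unit has an unobserved effect $A\in\mathbb R$ and a potential history $Z_t=(X_t,Y_t)$, $t\ge1$, with $Y_t\in[0,1]$, $X_t\in\mathbb R^d$, and $\|X_t\|\le1$. We observe a length $T\ge 1$ and $Z^T=(Z_1,\ldots,Z_T)$. Let $\F_t=\sigma(A,Z^t,X_{t+1})$.

\begin{assumption}\label{as:model}
$\E(Y_t\mid\F_{t-1})=F(X_t'\theta_0+A)$ for all $t$. Here $F$ is a known real-analytic cdf with $F'>0$ on $\mathbb R$, and $\theta_0\in\Theta=\{\theta:\|\theta\|\le L\}$.
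\end{assumption}

\begin{assumption}\label{as:length}
$T$ is independent of $(A,Z_1,Z_2,\ldots)$.
\end{assumption}

The distribution of $A$ is unrestricted, and so is the distribution of $X_t$ given $A$ and the past. In particular, no stationarity is imposed. We write $G(t)=\Pr(T\ge t)=e^{-\omega(t)}$ and $\varepsilon_t=Y_t-F(X_t'\theta_0+A)$. For estimation we also need within-unit variation in the regressors.

\begin{assumption}\label{as:rank}
For some $b,\underline c>0$ and all $\tau\ge\tau_0$, the smallest eigenvalue of
$\E\big[\one\{|A|\le b\}\,\tau^{-1}\sum_{t=2}^\tau(X_t-X_{t-1})(X_t-X_{t-1})'\big]$
is at least $\underline c$.
\end{assumption}

Alongside (U), which leaves the effects unrestricted, we consider the bounded case
\begin{equation}
|A|\le b\ \text{ almost surely},\qquad \limsup_{t\to\infty}\omega(t)/t<\lambda_0, \tag{B}
\end{equation}
where $\lambda_0>0$ is a constant determined below by $(F,L,b)$. This covers attrition at a small constant rate.

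\begin{example}[\bf Dynamic binary choice with feedback]
Let $Y_t=\one\{X_t'\theta_0+A\ge U_t\}$, where $U_t$ is independent of $\F_{t-1}$ with cdf $F$. The regressors may include lagged outcomes and treatments that respond to past outcomes. Probit and logit are special cases.
\end{example}

\begin{example}[\bf Static probit]\label{ex:probit}
In the previous example, let $F=\Phi$, let $X_t=0$ for odd $t$ and $X_t=1$ for even $t$, and let $A$ have distribution $\pi$. Given $T$, this is the running example of Dhaene and Weidner (2023), up to the order of the periods.
\end{example}

\section{Main idea}
\label{sec:idea}

\subsection{Telescoping over panel lengths}

Let $N_j=3^j$. Suppose $m_j$ is an approximate moment function that uses the first $N_j$ periods, and that its bias vanishes as $j\to\infty$. Put $m_{j_0}=0$, $\Delta_j=m_j-m_{j-1}$, and
\begin{equation}
m=\sum_{j>j_0}\frac{\one\{T\ge N_j\}}{G(N_j)}\,\Delta_j. \label{eq:tele}
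\end{equation}
This is a finite sum of observable terms. If $\sum_j\{\E\Delta_j^2/G(N_j)\}^{1/2}<\infty$, then $m$ has finite variance and $\E m=\lim_j\E m_j=0$.

A small bias is therefore not enough. Successive statistics must agree with each other, in mean square, to within an almost exponentially small error, whatever the value of $A$. Conventional bias-corrected scores differ by sampling noise of polynomial order.

Here is a heuristic reading of (U). With $t$ periods, an error of size $\delta$ in locating $A$ has probability about $e^{-c\delta^2t}$. After weighting by $1/G(t)$, we can neglect it only if $\delta$ exceeds a multiple of $\sqrt{\omega(t)/t}$. Each tripling of $t$ thus widens the range of effects that we must handle by this amount. Condition (U) says that the total widening is finite.

\subsection{Removing the effect one period at a time}

Our basic operation turns a function of the effect into a nearly constant function without changing its expected value at $A$.

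\subsubsection*{Notation}
Put $\bar b=b+3$ and $f_t(z)=F(X_t'\theta+z)$. For a block of periods, clip the average of $Y_t$ to $[F(-\bar b-L),F(\bar b+L)]$. Let the \emph{pilot} $a=a(\theta)$ be the value at which the block average of $f_t(a)$ equals the clipped average. For $\theta\in\Theta$ we have $|a|\le\bar b+2L$. Let
$$U=\{z\in\mathbb C:|\re z|<\bar b+2L+1,\ |\im z|<\rho\}.$$
Fix $\rho\in(0,1)$ and a complex neighborhood $\Theta^*$ of $\Theta$ so small that, uniformly in the data and in $\theta\in\Theta^*$, the following two statements hold. First, $f_t$ is holomorphic near the closure of $U$, where $|f_t|\le2$, $\re f_t'\ge c_0>0$, and $|f_t'|\le C_0$. Second, $a(\theta)\in U$ is holomorphic with bounded derivative. The second follows from the implicit function theorem, with constants independent of the block length.

Let $\bar\varepsilon$ be the block average of $\varepsilon_t$. Since clipping is monotone and $1$-Lipschitz,
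\begin{equation}
|a(\theta_0)-A|\le|\bar\varepsilon|/c_0\ \text{ if }|A|\le\bar b,\qquad
|a(\theta_0)|\ge\bar b-|\bar\varepsilon|/c_0\ \text{ if }|A|>\bar b. \label{eq:pilot}
\end{equation}

\subsubsection*{A sweep}
Let $S$ be an $\F_N$-measurable holomorphic function on $U$. Compute the pilot $a$ from periods $N+1,\ldots,2N$, and write $\D S(z)=\{S(z)-S(a)\}/(z-a)$. Starting from $R_{2N}=S$, set
\begin{equation}
R_t(z)=R_{t-1}(z)+\eta\,\{Y_t-f_t(z)\}\,\D R_{t-1}(z),\qquad t=2N+1,\ldots,3N, \label{eq:sweep}
\end{equation}
where $\eta>0$ is a step size. The \emph{sweep} returns the function $S^+=R_{3N}$ and the number $M=S^+(a)$. Both are linear in $S$, and a constant $S$ is left unchanged. At $\theta=\theta_0$ and $z=A$, each update has conditional mean zero, regardless of feedback. The next lemma shows that the updates also flatten the function. It uses the norm
$$\|S\|_N^2=\int_U|S(x+iy)|^2e^{-\kappa Ny^2}\,dx\,dy.$$

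\begin{lemma}\label{lem:sweep}
Let Assumption~\ref{as:model} hold. There are positive constants $\gamma,\kappa,\delta_*,C$ with the following property. Let $N^{-1/3}\le\delta\le\delta_*$, $\eta=\gamma\delta^2$, and $w=\delta^2N$. Let $\theta\in\mathbb C^d$ satisfy $\|\theta-\theta_0\|\le\kappa\delta$, and write $\langle V\rangle=\{\E(|V|^2\mid\F_N)\}^{1/2}$. Then, if $\|S\|_N<\infty$:
\begin{itemize}
\item[(i)] for $\theta=\theta_0$ and $|A|\le\bar b$, we have $\E\{S^+(A)\mid\F_N\}=S(A)$;
\item[(ii)] for $|A|\le\bar b$,
$$\big\langle\|S^+-M\|_N\big\rangle\le e^{-100\kappa w}\|S\|_N,\qquad
\langle M\rangle\le C\sup_{|z-A|\le2\delta}|S(z)|+e^{-100\kappa w}\|S\|_N;$$
\item[(iii)] for every $A$, we have $\|S^+\|_N\le e^{C\delta N}\|S\|_N$ and $|M|\le e^{C\delta N}\sup_{|z-a|\le\delta}|S(z)|$.
\end{itemize}
\end{lemma}

\section{Exact functional differencing}
\label{sec:exact}

\subsection{Construction}

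We start from a function $\psi(z,\theta)$ of the data from finitely many initial periods, where $z$ stands for the effect. We call $\psi$ \emph{admissible} if it is holomorphic on $U\times\Theta^*$, bounded there uniformly in the data, and real for real arguments. Examples are $Y_1-f_1(z)$ and the partial effect $\theta_kf_1'(z)$. Vectors are treated componentwise.

Set $\lambda_0=\kappa\delta_*^2$. Under (B), let $\bar\delta_j=\delta_*$. Under (U), let
$$\bar\delta_j=\sum_{l\ge1}0.9^{|j-l|}\Big\{l^{-2}+\sqrt{\omega(N_l)/(\kappa N_l)}\Big\},$$
which is summable by (U) and the monotonicity of $\omega$. For $j\ge j_0$, define
$$\delta_j=\min\{\bar\delta_j,\ 0.9^{\,j_0-j}N_{j_0}^{-1/3}\},\qquad w_j=\delta_j^2N_j.$$
We take $j_0$ large, and such that $\psi$ uses at most $N_{j_0}$ periods. Then
\begin{equation}
\delta_{j_0}=N_{j_0}^{-1/3},\qquad N_j^{-1/3}\le\delta_j\le\delta_*,\qquad 2w_j\le w_{j+1}\le4w_j. \label{eq:delta}
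\end{equation}
For all sufficiently large $j$ we have $\delta_j=\bar\delta_j$, and hence
\begin{equation}
w_j\ge N_j/j^4,\qquad G(N_j)\ge e^{-\kappa w_j}. \label{eq:G}
\end{equation}

A sweep flattens only when $|A|\le\bar b$. Under (U) we therefore damp large effects with the entire functions
$$\chi_{r,\sigma}(z)=\Phi\{(r-z)/\sigma\}-\Phi\{(-r-z)/\sigma\}.$$
Let $b_{j_0}=b+1/2$ and $b_{j+1}=b_j+40\delta_j$. For large $j_0$, all $b_j$ are below $b+1$. Let $\chi_j=\chi_{r,\sigma}$ with $r=b_j+20\delta_j$ and $\sigma^2=3/(2\kappa N_j)$. Under (B), simply take $\chi_j=1$.

Now put $S_{j_0}=\psi$. For $j\ge j_0$, apply a sweep with $(N,\delta)=(N_j,\delta_j)$ to $\chi_jS_j$, and call the results $S_{j+1}$ and $m_{j+1}$. Then $m_j=m_j(\theta)$ is computed from the first $N_j$ periods and is holomorphic in $\theta$. Define $\Delta_j$ and $m$ as in \eqref{eq:tele}.

\subsection{Validity}

\begin{lemma}\label{lem:inc}
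Let Assumption~\ref{as:model} and either (U) or (B) hold, and suppose $\|\psi(\cdot,\theta)\|_{N_{j_0-1}}\le1$. If $j_0$ is large, then for all $j\ge j_0+2$ and all complex $\theta$ with $\|\theta-\theta_0\|\le\kappa N_j^{-1/3}$,
$$\{\E(|\Delta_j(\theta)|^2\mid\F_{N_{j_0}})\}^{1/2}\le Ce^{-4\kappa w_j},$$
where $C$ does not depend on $j_0$.
\end{lemma}

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:model} and~\ref{as:length} and either (U) or (B) hold. Let $\psi$ be admissible, let $j_0$ be large, and put $\chi=\prod_{j\ge j_0}\chi_j$. Then, for a finite constant $\bar C$,
$$\E\{m(\theta_0)\mid\F_{N_{j_0}}\}=\chi(A)\,\psi(A,\theta_0),\qquad \E\{m(\theta_0)^2\mid A\}\le\bar C.$$
Neither $m$ nor $\bar C$ depends on the distribution of $A$ or on the feedback process. Under (B), $\chi=1$. Under (U), $\chi$ takes values in $[0,1]$, vanishes outside $[-b-1,b+1]$, and tends to one uniformly on $[-b,b]$ as $j_0\to\infty$.
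\end{theorem}

In particular, if $\E\{\psi(A,\theta_0)\mid A\}=0$, then $\E\{m(\theta_0)\mid A\}=0$ for every value of $A$. Any admissible moment function that would be valid if the effect were observed is thus converted into one that is exactly valid without it. The next section shows that the result can be informative about $\theta_0$.

\section{Estimation}
\label{sec:est}

With $N=N_{j_0}$ and $h=\chi_{b+1/4,\,N^{-1/4}}$, we use
\begin{equation}
\psi(z,\theta)=\frac{h(z)}N\sum_{t=2}^N(X_t-X_{t-1})\,\frac{Y_t-f_t(z)}{f_t'(z)}, \label{eq:psi}
\end{equation}
which satisfies $\E\{\psi(A,\theta_0)\mid A\}=0$. Let $n_j$ be the number of units with $T_i\ge N_j$, and define
$$\widehat M(\theta)=\sum_{j>j_0:\ N_j\le(\log n)^{1.1},\ n_j\ge1}\ \frac1{n_j}\sum_{i:\,T_i\ge N_j}\Delta_{ij}(\theta).$$
Sample frequencies have replaced $G$ here. A lower bound on $G$ that satisfies (U) or (B) is enough to choose the $\delta_j$.

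To select a root we use a crude preliminary estimator. Let $\tau=\lfloor(\log n)^{0.9}\rfloor$. For each unit with $T_i\ge\tau$, compute the pilot $a_i(\theta)$ from the first $\tau$ periods. Put $g_i(\theta)=\tau^{-1}\sum_{t\le\tau}X_{it}\{Y_{it}-f_{it}(a_i(\theta))\}$ if no clipping occurred, and $g_i=0$ otherwise. Let $\widetilde\theta$ minimize the norm of the average of these $g_i$ over $\Theta$. Finally, let $\widehat\theta$ minimize $\|\widehat M(\theta)\|$ subject to $\|\theta-\widetilde\theta\|\le(\log n)^{-0.4}$. Define
$$\Gamma=-\sum_{j>j_0}\E\,\nabla_{\theta'}\Delta_j(\theta_0),\qquad
\xi=\sum_{j>j_0}\frac{\one\{T\ge N_j\}}{G(N_j)}\{\Delta_j(\theta_0)-\E\Delta_j(\theta_0)\}.$$

\begin{theorem}\label{th:est}
Let Assumptions~\ref{as:model}--\ref{as:rank} and either (U) or (B) hold. Fix $j_0$ sufficiently large, depending only on $(F,L,b,\underline c,\tau_0,G)$. Then, as $n\to\infty$:
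\begin{itemize}
\item[(i)] $\Gamma$ is nonsingular, $\Sigma=\operatorname{Var}(\xi)$ is finite, and
$$\sqrt n(\widehat\theta-\theta_0)=\Gamma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_P(1)\ \overset d\to\ \mathcal N\big(0,\Gamma^{-1}\Sigma\,\Gamma^{-1\prime}\big);$$
\item[(ii)] $\sqrt n(\widehat\theta-\theta_0)=O_P(1)$ uniformly over all $\theta_0$, distributions of effects, and feedback processes that satisfy the assumptions with the same constants;
\item[(iii)] if $\widehat M_\mu$ is constructed from another admissible function $\mu$ of the first $N_{j_0}$ periods, then $\sqrt n\,[\widehat M_\mu(\widehat\theta)-\E\{\chi(A)\mu(A,\theta_0)\}]$ is asymptotically normal with mean zero.
\end{itemize}
\end{theorem}

Under (B) we have $\chi=1$, so part (iii) covers ordinary average effects. Under (U) it covers average effects with a known weight on $A$.

\section{Necessity, and the limit of approximate functional differencing}
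\label{sec:nec}

Consider Example~\ref{ex:probit} with $\E T<\infty$. We regard $W=(T,Y_1,\ldots,Y_T)$ as the outcome, with distribution $P_{\theta,\pi}$ on a countable set. Let $s\in L^2(P_{\theta,\pi})$ be the score for $\theta$ at given $\pi$. Define $Kv=\E\{v(A)\mid W\}$, with adjoint $K^*m=\E(m\mid A)$.

The matrix of Dhaene and Weidner (2023), with prior $\pi$, becomes the operator $Q=KK^*$, and their $q$-th corrected score is $s^{(q)}=(I-Q)^qs$. Since $0\le Q\le I$, the spectral theorem shows that $s^{(q)}$ converges to the projection $s_\infty$ of $s$ on $\ker K^*$. This is the space of exact moment functions with finite variance; see Bonhomme (2012) and Bonhomme, Jochmans, and Weidner (2026) for the projection view. Thus $s_\infty\ne0$ if and only if some exact moment function is \emph{informative}, in the sense that $\E(ms)\neq0$.

We call an estimator \emph{locally $\sqrt n$-consistent} at $(\theta,\pi)$ if its error is $O_P(n^{-1/2})$ uniformly over $P_{\theta',\pi'}$ with $\theta'$ near $\theta$ and $1/2\le d\pi'/d\pi\le2$.

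\begin{theorem}\label{th:nec}
In Example~\ref{ex:probit}, let Assumption~\ref{as:length} hold and let $\theta\ne0$. In each of the following cases, $s_\infty=0$ and no estimator is locally $\sqrt n$-consistent at $(\theta,\pi)$:
\begin{itemize}
\item[(i)] $\pi$ has a density bounded below by a positive multiple of a normal density, and
\begin{equation}
\sum_{k=1}^\infty k^{-1/2}\,(\E T^k)^{-1/(2k)}=\infty; \tag{C}
\end{equation}
\item[(ii)] $\pi$ has a density and $\liminf_t\omega(t)/t>\lambda_1$, where $\lambda_1<\infty$ depends only on $(\theta,\pi)$.
\end{itemize}
\end{theorem}

Condition (C) is Carleman's condition for a centered normal variable with random variance $T$. Under a mild restriction it is the exact complement of (U).

\begin{corollary}\label{cor}
In Example~\ref{ex:probit}, let Assumption~\ref{as:length} hold, let $\theta\neq0$, and let $\pi$ be as in Theorem~\ref{th:nec}(i). Suppose that $\E T<\infty$ and that $\omega(t)/\sqrt t$ is eventually monotone, the value $\infty$ being allowed. The following are equivalent:
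\begin{itemize}
\item[(a)] condition (U) holds;
\item[(b)] an informative exact moment function exists, that is, $\lim_{q\to\infty}s^{(q)}\ne0$;
\item[(c)] a locally $\sqrt n$-consistent estimator exists.
\end{itemize}
\end{corollary}

The monotonicity restriction covers bounded, Poisson, geometric, Weibull, and Pareto lengths. With normal effects, for instance, $\sqrt n$-consistent estimation is possible if $G(t)=\exp(-t/\log^{2+\epsilon}t)$ for large $t$, and impossible if $G(t)=\exp(-t/\log^2t)$. With bounded effects the boundary lies at geometric tails: a small attrition rate suffices by Theorem~\ref{th:est}, and a large one does not by Theorem~\ref{th:nec}(ii).

\section{Some further remarks}
\label{sec:remarks}

\subsection{The role of exogenous lengths}

Assumption~\ref{as:length} cannot simply be dropped. If $T$ may depend on $A$ arbitrarily, an exact moment function must have mean zero given $(A,T)$. Theorem~\ref{th:nec}, applied to each fixed length, then shows that it is uninformative in Example~\ref{ex:probit}.

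Dependence on observed outcomes is a different matter. Suppose $\Pr(T\ge t\mid A,Z_1,Z_2,\ldots)$ is a known function of $Z^{t-1}$, bounded below by a survival function that satisfies (U). Using this probability as the weight in \eqref{eq:tele} leaves Theorem~\ref{th:exact} and its proof unchanged. Such conditions can be met by design, by following a random subsample for longer.

\subsection{Short histories and other outcomes}

Any bounded statistic of the first few periods can serve as $m_{j_0}$. One adds it, suitably weighted, as an initial term of \eqref{eq:tele}, and the mean of $m$ is unaffected. The short histories then supply an approximate moment function, and the long ones estimate its bias without bias.

Assumption~\ref{as:model} restricts only a conditional mean, so it includes fractional responses. Ordered and censored single-index models reduce to it by dichotomizing the outcome.

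\section{Conclusions}
\label{sec:concl}

Exact inference in nonlinear fixed-effects models requires neither a special link nor a growing average panel length. An exogenous tail of long histories is enough, and for the probit model we have determined how thin that tail may be. The same threshold decides whether approximate functional differencing becomes exact and informative in the limit.

Our estimator establishes what is attainable. Its constants are conservative, and we make no claim about its efficiency or finite-sample performance. Efficient estimation based on $s_\infty$, vector-valued effects, and the critical attrition rate between $\lambda_0$ and $\lambda_1$ remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

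Blanchet, J. and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proceedings of the Winter Simulation Conference}.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S., K. Dano, and B. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. \emph{SERIEs} 14.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., K. Jochmans, and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78.

Czarnowske, D. and A. Stammann (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.

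Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.

Holtz, O., F. Nazarov, and Y. Peres (2011). New coins from old, smoothly. \emph{Constructive Approximation} 33.

Keane, M. and G. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4.

Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications} 17.

Nacu, \c{S}. and Y. Peres (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15.

Neyman, J. and E. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

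Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.

Rhee, C.-H. and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line.

\begin{proof}[\bf Proof of Lemma~\ref{lem:sweep}]
We choose $\gamma$ first, then $\kappa$, and then $\delta_*$. Since $w\ge1/\delta$, a constant times a fixed power of $w/\delta$ is at most $e^{\kappa w/2}$ once $\delta_*$ is small. We use this repeatedly. For example, the mean value inequality on a disc of radius $\delta$ gives
\begin{equation}
|S(z)|\le e^{5\kappa w}\|S\|_N\qquad\text{if }|\re z|\le\bar b+2L+\tfrac12,\quad|\im z|\le2\delta. \label{eq:point}
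\end{equation}

\medskip\noindent\underline{Step 1: divided differences.}
For small $\kappa$ we have $|a(\theta)-a(\theta_0)|\le\delta$. Let $\mathcal D$ be the disc $|z-a|<\delta$, and let $\Omega(y)=\min\{1,e^{4\kappa w-\kappa Ny^2}\}$. Then $\Omega(\im z)=1$ on $\mathcal D$, and $\int\Omega\,dy\le4\delta+1/(2\kappa N\delta)\le5\delta$. Write $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D)$, and $\|\cdot\|_*$ for the $L^2$ norm on $U$ with weight $\Omega$. Then
$$\|S\|_N\le\|S\|_*\le e^{2\kappa w}\|S\|_N,\qquad \|S\|_{\mathcal D}\le\|S\|_*.$$
Expanding $S$ in powers of $z-a$ gives $\|\D S\|_{\mathcal D}^2\le2\delta^{-2}\|S\|_{\mathcal D}^2$ and $|S(a)|^2\le\|S\|_{\mathcal D}^2/(\pi\delta^2)$. Outside $\mathcal D$ we have $|\D S|^2\le2\delta^{-2}|S|^2+2|S(a)|^2|z-a|^{-2}$, and
$$\int_{U\setminus\mathcal D}\frac{\Omega}{|z-a|^2}\le5\delta\int_{\mathbb R}\frac{dx}{\max(\delta,|x|)^2}=20.$$
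As $2+40/\pi<16$, both $\|\cdot\|_{\mathcal D}$ and $\|\cdot\|_*$ satisfy
\begin{equation}
\|\D S\|\le4\delta^{-1}\|S\|. \label{eq:shift}
\end{equation}

\medskip\noindent\underline{Step 2: the recursion.}
Let $V_k=\D R_{2N+k}$ and $t=2N+k$. Applying $\D$ to \eqref{eq:sweep}, and evaluating \eqref{eq:sweep} at $a$, gives
\begin{align}
V_k&=(1-\eta\,\D f_t)V_{k-1}+\eta\{Y_t-f_t(a)\}\,\D V_{k-1}, \label{eq:V}\\
M&=S(a)+\eta\sum_{k=1}^N\{Y_t-f_t(a)\}V_{k-1}(a),\qquad S^+-M=(z-a)V_N. \label{eq:M}
\end{align}
Since $U$ is convex, $\re\D f_t\ge c_0$ and $|\D f_t|\le C_0$ on $U$. Hence $|1-\eta\,\D f_t|\le1-c_0\eta/2$ for small $\eta$. By \eqref{eq:shift} and $|Y_t-f_t(a)|\le3$, we have $\|V_k\|\le(1+12\gamma\delta)\|V_{k-1}\|$ in both norms. Together with \eqref{eq:M} this proves (iii).

At $\theta=\theta_0$, $R_t(A)-R_{t-1}(A)=\eta\varepsilon_tV_{k-1}(A)$, where $V_{k-1}(A)$ is $\F_{t-1}$-measurable and bounded given $\F_N$. This proves (i).

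\medskip\noindent\underline{Step 3: contraction.}
Let $|A|\le\bar b$. By \eqref{eq:pilot}, for some $C_1\ge1$ the number $\beta=C_1(|\bar\varepsilon|+\|\theta-\theta_0\|)$ bounds both $|a-A|$ and $|F(X_t'\theta_0+A)-f_t(a)|$. Split $Y_t-f_t(a)$ in \eqref{eq:V} into $\varepsilon_t$ and a predictable part. The cross term has conditional mean zero, so in both norms
\begin{align*}
\E(\|V_k\|^2\mid\F_{t-1})&\le\big\{(1-c_0\eta/2+4\eta\beta/\delta)^2+16\gamma\eta\big\}\|V_{k-1}\|^2\\
&\le\exp(-c_0\eta/2+8\eta\beta/\delta)\,\|V_{k-1}\|^2,
\end{align*}
provided $64\gamma\le c_0$ and $\eta$ is small.

Put $c_2=\min(1,c_0/32)/(2C_1)$ and $\mathcal G=\{|\bar\varepsilon|\le c_2\delta\}$, and let $\kappa\le c_2$. On $\mathcal G$ we have $\beta\le\delta$ and
\begin{equation}
\E(\|V_k\|^2\mid\F_{2N})\le e^{-c_0\eta k/4}\|V_0\|^2. \label{eq:good}
\end{equation}
Off $\mathcal G$, the factor multiplying $\|V_0\|^2$ is at most $\exp(16C_1\gamma\delta N|\bar\varepsilon|)$ for all $k\le N$. The Azuma--Hoeffding inequality gives $\Pr(\mathcal G^c\mid\F_N)\le2e^{-2c_2^2w}$ and $\E(e^{x|\bar\varepsilon|}\mid\F_N)\le2e^{x^2/(8N)}$. By Cauchy--Schwarz, for small $\gamma$,
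\begin{equation}
\E\big\{\one_{\mathcal G^c}\exp(16C_1\gamma\delta N|\bar\varepsilon|)\mid\F_N\big\}\le2e^{-c_2^2w/2}. \label{eq:bad}
\end{equation}
Now fix $\kappa\le\min(c_0\gamma/8,\,c_2^2/4)/200$. Since $\|V_0\|_*\le4\delta^{-1}e^{2\kappa w}\|S\|_N$, the first bound in (ii) follows from \eqref{eq:M}--\eqref{eq:bad}.

For the second bound, use $|V_k(a)|\le\delta^{-1}\|V_k\|_{\mathcal D}$ and $\|V_0\|_{\mathcal D}\le8\sup_{\mathcal D}|S|$. On $\mathcal G$, by \eqref{eq:good}, the martingale part of the sum in \eqref{eq:M} has conditional $L^2$ norm at most $C\sqrt\eta\,\delta^{-1}\sup_{\mathcal D}|S|$. Its predictable part has norm at most $C\beta\delta^{-1}\sup_{\mathcal D}|S|$. Both are at most $C\sup_{|z-A|\le2\delta}|S|$, because $|a-A|\le\delta$. Off $\mathcal G$, \eqref{eq:M} and \eqref{eq:bad} give
$$\langle\one_{\mathcal G^c}M\rangle\le Cw\delta^{-2}e^{2\kappa w}e^{-c_2^2w/4}\|S\|_N\le e^{-100\kappa w}\|S\|_N.\qedhere$$
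\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:inc}]
Write $\chi_{r,\sigma}$ and $1-\chi_{r,\sigma}$ as integrals of a normal density. At $z=x+iy$, each is bounded in modulus by $e^{y^2/(2\sigma^2)}$ times its value at $x$. It follows that
\begin{equation}
\|\chi_jS\|_{N_j}\le\|S\|_{N_{j-1}},\qquad\|(1-\chi_j)S\|_{N_j}\le\|S\|_{N_{j-1}}. \label{eq:mult}
\end{equation}
Under (U), the normal tail bound also gives, for $|z-A|\le2\delta_j$,
\begin{equation}
|1-\chi_j(z)|\le e^{-100\kappa w_j}\ \text{ if }|A|\le b_j,\qquad
|\chi_j(z)|\le e^{-100\kappa w_j}\ \text{ if }|A|\ge b_{j+1}, \label{eq:cut}
\end{equation}
because the exponent is at most $(4-18^2)\kappa w_j/3$.

Let $\langle\cdot\rangle$ now be conditional on $\F_{N_{j_0}}$. We show that $\langle m_{j+1}-m_j\rangle\le Ce^{-17\kappa w_j}$ for $j>j_0$, which suffices by \eqref{eq:delta}. The restriction on $\theta$ makes Lemma~\ref{lem:sweep} applicable to all sweeps involved.

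\medskip\noindent\underline{Case $|A|\le\bar b$.}
Let $\rho_j=\langle\|S_j\|_{N_{j-1}}\rangle$. Lemma~\ref{lem:sweep}(ii), \eqref{eq:point}, and \eqref{eq:mult} show that $\rho_{j+1}$ and $\langle m_{j+1}\rangle$ are at most $e^{6\kappa w_j}\rho_j$. Since $\sum_{l<j}w_l\le w_j$, we obtain
\begin{equation}
\rho_j,\ \langle m_j\rangle\le e^{6\kappa w_j},\qquad
\big\langle\|S_j-m_j\|_{N_{j-1}}\big\rangle\le e^{-94\kappa w_{j-1}}\le e^{-23\kappa w_j}. \label{eq:res}
\end{equation}
By linearity, $m_{j+1}-m_j$ is the number returned by sweep $j$ when it is applied to
$$\chi_j(S_j-m_j)+(\chi_j-1)m_j.$$
The first term contributes at most $Ce^{5\kappa w_j}e^{-23\kappa w_j}$. The second is zero under (B). Under (U), if $|A|\le b_j$, it contributes at most $Ce^{-100\kappa w_j}\langle m_j\rangle\le Ce^{-94\kappa w_j}$, by \eqref{eq:cut}. If $|A|>b_j$, we apply \eqref{eq:cut} to the previous sweep instead. This gives
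$$\langle m_j\rangle\le Ce^{-95\kappa w_{j-1}}\rho_{j-1}\le Ce^{-22\kappa w_j},$$
so the second term contributes at most $Ce^{-17\kappa w_j}$.

\medskip\noindent\underline{Case $|A|>\bar b$.}
This arises only under (U). As $\delta_jN_j$ grows geometrically, Lemma~\ref{lem:sweep}(iii) and \eqref{eq:mult} give $\|S_j\|_{N_{j-1}}\le e^{C\delta_jN_j}$. Hence $|m_{j+1}|\le e^{C\delta_jN_j}\sup_{\mathcal D}|\chi_j|$, where $\mathcal D$ is the disc of radius $\delta_j$ around the pilot of sweep $j$.

The supremum is always at most $e^{2\kappa w_j}$. By \eqref{eq:pilot} and Azuma--Hoeffding, except with conditional probability $2e^{-cN_j}$, every point of $\mathcal D$ has $|\re z|\ge b+2$. In that event the supremum is at most $e^{-cN_j}$. Since $\sup_{j\ge j_0}\delta_j\to0$ as $j_0\to\infty$, we conclude that
\begin{equation}
\langle m_{j+1}\rangle\le Ce^{-cN_j},\qquad j\ge j_0. \label{eq:far}
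\end{equation}
For large $j_0$ this implies the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:exact}]
After rescaling $\psi$, Lemma~\ref{lem:inc} applies. The first increment is bounded, by Lemma~\ref{lem:sweep}(iii). By \eqref{eq:G}, the series $\sum_j\langle\Delta_j\rangle G(N_j)^{-1/2}$ is therefore bounded by a constant. Assumption~\ref{as:length} then gives the variance bound and
$$\E(m\mid\F_{N_{j_0}})=\lim_j\E(m_j\mid\F_{N_{j_0}}).$$
The properties of $\chi$ follow from \eqref{eq:cut}.

If $|A|>\bar b$, the limit is $0=\chi(A)\psi(A,\theta_0)$, by \eqref{eq:far}. If $|A|\le\bar b$, Lemma~\ref{lem:sweep}(i) gives $\E\{S_j(A)\mid\F_{N_{j_0}}\}=\psi(A,\theta_0)\prod_{l<j}\chi_l(A)$. Moreover, $\langle S_j(A)-m_j\rangle\le e^{-89\kappa w_{j-1}}\to0$ by \eqref{eq:point} and \eqref{eq:res}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:est}]
\underline{Step 1: the Jacobian.}
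Let $N=N_{j_0}$ and $\delta=N^{-1/3}$. In this step, $o(\cdot)$ refers to $j_0\to\infty$ and is uniform over the model. Since $|h(x+iy)|\le e^{\sqrt Ny^2/2}$, the function \eqref{eq:psi} satisfies $\|\psi\|_{N/3}\le C$. Lemma~\ref{lem:inc} and Cauchy's estimates give, for $j\ge j_0+2$ and $k=0,1,2$,
\begin{equation}
\Big(\E\sup_{\|\theta-\theta_0\|\le\kappa N_j^{-1/3}/2}\|\nabla^k\Delta_j(\theta)\|^2\Big)^{1/2}\le CN_j^{k/3}e^{-4\kappa w_j}. \label{eq:cauchy}
\end{equation}
As $w_j\ge N_j^{1/3}$, these increments contribute $o(1)$ to $\Gamma$.

Consider $\Delta_{j_0+1}$. Let $|A|\le\bar b$, $|z-A|\le2\delta$, and $\|\theta-\theta_0\|\le\kappa\delta$. With $I_t=X_t'\theta_0+A$ and $v_t=X_t'(\theta-\theta_0)+z-A$,
$$\frac{Y_t-f_t(z)}{f_t'(z)}=\frac{\varepsilon_t}{F'(I_t)}-\frac{\varepsilon_tF''(I_t)}{F'(I_t)^2}\,v_t-v_t+O(\delta^2).$$
Multiply by $X_t-X_{t-1}$ and average over $t$. The terms in $\varepsilon_t$ are affine in $(z,\theta)$, with coefficients that are martingale averages. They are therefore $O(N^{-1/2})=o(\delta)$ in $L^2$, uniformly in $(z,\theta)$. The term in $z-A$ telescopes to $O(\delta/N)$. What remains is $-\Xi(\theta-\theta_0)+O(\delta^2)$, where $\Xi=N^{-1}\sum_{t=2}^N(X_t-X_{t-1})X_t'$.

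Next, $\chi_{j_0}(z)h(z)=h(A)+o(1)$ uniformly on the disc. For $|A|\le b+1/2$, this follows from \eqref{eq:cut} and $|h'|\le CN^{1/4}$. For larger $|A|$, it follows from $|h|\le e^{-c\sqrt N}$ and $|\chi_{j_0}|\le e^{2\kappa N^{1/3}}$.

Apply Lemma~\ref{lem:sweep}(ii) to $\chi_{j_0}\psi+h(A)\Xi(\theta-\theta_0)$, whose second term is $\F_N$-measurable and constant in $z$. This gives
$$\Delta_{j_0+1}(\theta)=-h(A)\,\Xi\,(\theta-\theta_0)+o(\delta)\quad\text{in }L^2,$$
uniformly over complex $\|\theta-\theta_0\|\le\kappa\delta$. The same holds for $|A|>\bar b$, by \eqref{eq:far}. Cauchy's estimate now yields $\Gamma=\E\{h(A)\Xi\}+o(1)$. Finally, $h\ge0$ on $\mathbb R$, $h\ge1/2$ on $[-b,b]$, and
$$\Xi+\Xi'=\frac1N\sum_{t=2}^N(X_t-X_{t-1})(X_t-X_{t-1})'+\frac{X_NX_N'-X_1X_1'}N.$$
By Assumption~\ref{as:rank}, $x'\Gamma x\ge\underline c\,\|x\|^2/8$ for all $x$ when $j_0$ is large. We fix such a $j_0$. Then \eqref{eq:cauchy} also holds for $j=j_0+1$, with a larger $C$.

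\medskip\noindent\underline{Step 2: the preliminary estimator.}
Both (U) and (B) imply $\omega(t)=O(t)$, so $nG(\tau)\to\infty$. Consider a unit without clipping. The differences $F(X_t'\theta_0+A)-F(X_t'\theta_0+a(\theta_0))$ all have the same sign, and their average is $-\bar\varepsilon$. Hence $\|g_i(\theta_0)\|\le\|\tau^{-1}\sum_tX_t\varepsilon_t\|+|\bar\varepsilon|$, and $\E\|g_i(\theta_0)\|\le\tau^{-1/2}$. Let $\bar X$ be the mean of the $X_t$ with weights $f_t'(a)$. On $\Theta$,
$$-\nabla g_i=\frac1\tau\sum_tf_t'(a)(X_t-\bar X)(X_t-\bar X)'\ \succeq\ \frac{c_0}{4\tau}\sum_{t\ge2}(X_t-X_{t-1})(X_t-X_{t-1})'.$$
For $|A|\le b$, the probability of clipping tends to zero uniformly. By Assumption~\ref{as:rank} and Chebyshev's inequality, the average $\bar g$ therefore satisfies $\|\bar g(\theta)-\bar g(\theta_0)\|\ge c\|\theta-\theta_0\|$ on $\Theta$, with probability tending to one. Since $\|\bar g(\widetilde\theta)\|\le\|\bar g(\theta_0)\|$, we get $\widetilde\theta-\theta_0=O_P\{(\log n)^{-0.45}\}$.

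\medskip\noindent\underline{Step 3: the sample moment.}
Write $G_j=G(N_j)$, $e_j=\E\Delta_j(\theta_0)$, and $\sigma_j^2=\E\|\Delta_j(\theta_0)\|^2$. Theorem~\ref{th:exact} gives $\sum_je_j=0$. By \eqref{eq:G}, $\sum_j\sigma_jG_j^{-1/2}<\infty$, so $\Sigma$ is finite.

Let $\bar\Delta_j$ be the average of $\Delta_{ij}(\theta_0)$ over the $n_j$ available units, with $\bar\Delta_j=e_j$ if $n_j=0$. Let $\iota_j$ indicate that level $j$ enters $\widehat M$. Then
$$\sqrt n\,\widehat M(\theta_0)-\frac1{\sqrt n}\sum_i\xi_i=\sum_j\Big\{\sqrt n\Big(\iota_j-\frac{n_j}{nG_j}\Big)(\bar\Delta_j-e_j)-\sqrt n\,(1-\iota_j)\,e_j\Big\}.$$
For fixed $j$, the summand tends to zero in probability. To bound the tail of the sum, condition on the lengths and use
$$\E\big(\one\{n_j\ge1\}/n_j\big)\le2/(nG_j),\qquad \Pr(n_j=0)\le(nG_j)^{-1/2}.$$
For the levels with $N_j>(\log n)^{1.1}$, also use $\sqrt n\le e^{\kappa w_j}$, which holds for large $n$ by \eqref{eq:G}. The $j$-th summand then has expected norm at most $C\sigma_j(G_j^{-1/2}+e^{\kappa w_j})$. This is summable, so the sum is $o_P(1)$.

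\medskip\noindent\underline{Step 4: conclusion.}
For large $n$, the ball $\|\theta-\theta_0\|\le2(\log n)^{-0.4}$ is contained in the balls in \eqref{eq:cauchy} for all levels that enter $\widehat M$, because $0.4>1.1/3$. By \eqref{eq:cauchy} and the law of large numbers at each fixed level, $\nabla\widehat M\to-\Gamma$ in probability, uniformly on this ball.

With probability tending to one, $\theta\mapsto\theta+\Gamma^{-1}\widehat M(\theta)$ is then a contraction on the ball, with a fixed point within $O_P(n^{-1/2})$ of $\theta_0$. By Step 2, this fixed point is $\widehat\theta$. Part (i) follows from Step 3 and the central limit theorem. All bounds depend only on the stated constants, which gives (ii).

For (iii), apply Step 3 and \eqref{eq:cauchy} to $\mu$, for which $\sum_je_j=\E\{\chi(A)\mu(A,\theta_0)\}$. Then expand $\widehat M_\mu$ around $\theta_0$ and use (i).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:nec}]
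Replacing $(Y_t,A,\theta)$ by $(1-Y_t,-A,-\theta)$ if necessary, let $\theta>0$. In both cases $T$ has all moments. Let $m$ be an exact moment function with $\E m^2\le1$. We show that $\E(ms)=0$.

Put $p(\alpha)=(p_0(\alpha),p_1(\alpha))=(\Phi(\alpha),\Phi(\alpha+\theta))$. For $z=(z_0,z_1)\in\mathbb C^2$ and $y\in\{0,1\}^t$, define $\ell_t(y;z)=\prod_{l\le t}z_{X_l}^{y_l}(1-z_{X_l})^{1-y_l}$ and the polynomials
$$P_t(z)=\Pr(T=t)\sum_ym(t,y)\,\ell_t(y;z),\qquad H_t(z)=z_1(1-z_1)\,\partial_{z_1}P_t(z).$$
Then $\sum_tP_t(p(\alpha))=0$ for $\pi$-almost every $\alpha$. With $H(\alpha)=\sum_tH_t(p(\alpha))$,
$$\E(ms)=\int H(\alpha)\,\frac{\phi(\alpha+\theta)}{p_1(\alpha)\{1-p_1(\alpha)\}}\,\pi(d\alpha).$$
The interchange of sum and integral is valid because the score given $A$ has variance at most $C\,\E T$. It suffices to prove that $H=0$.

Note that $H_t$ is obtained from $P_t$ by inserting the factor $\sum_{l\text{ even}}(y_l-z_1)$ in the sum over $y$. Note also that $|z|^2/p+|1-z|^2/(1-p)=1+|z-p|^2/\{p(1-p)\}$ for scalar $z$ and $p$. By Cauchy--Schwarz, for every real $\alpha$ and $|z_1|\le2$,
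\begin{equation}
|P_t(z)|,\ |H_t(z)|\le\beta_t(\alpha)\exp\Big\{\frac t2\max_{x=0,1}\frac{|z_x-p_x(\alpha)|^2}{p_x(\alpha)\{1-p_x(\alpha)\}}\Big\}, \label{eq:chi}
\end{equation}
where $\beta_t(\alpha)=3t\Pr(T=t)\{\sum_ym(t,y)^2\ell_t(y;p(\alpha))\}^{1/2}$.

We will use the following fact. As $\alpha\to-\infty$, we have $p_0/p_1\to0$ and $p_1(p_0/p_1)^{-i}\to0$ for every $i$. Among any monomials $p_0^ip_1^l$, the one of least total degree, and then of least $i$, therefore dominates the others. Hence
\begin{equation}
\sum_{i+l<k}c_{il}\,p_0^ip_1^l=O(p_1^k)\ \text{ as }\alpha\to-\infty
\quad\Longrightarrow\quad c_{il}=0\ \text{ for all }i+l<k. \label{eq:mono}
\end{equation}

\medskip\noindent\underline{Case (ii).}
Fix a compact set of positive $\pi$-measure, and choose $\alpha$ in it with $\E(m^2\mid A=\alpha)<\infty$. By \eqref{eq:chi}, $|P_t(z)|\le Ct\sqrt{G(t)}\,e^{C't}$ for $|z_0|,|z_1|\le2$, where $C'$ depends only on $\theta$ and the compact set. With $\lambda_1=2C'$, the sum $P=\sum_tP_t$ is holomorphic on the interior of this bidisc. The function $P(p(\alpha))$ is real-analytic and vanishes on a set of positive Lebesgue measure, so it vanishes on $\mathbb R$. By \eqref{eq:mono}, $P=0$, and hence $H=0$.

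\medskip\noindent\underline{Case (i), Step 1: a uniform bound.}
We claim that
$$\ell_t(y;p(\alpha))\le Ct^C\int\ell_t(y;p(\alpha'))\,\pi(d\alpha')\qquad\text{for all }t,y,\alpha.$$
Let $\alpha^*=\theta+\sqrt{2\log(2t)}$. Beyond $\pm\alpha^*$, both probabilities are within $1/(4t)$ of zero or of one. Moving $\alpha$ from there to the nearer of $\pm\alpha^*$ thus reduces $\ell_t$ by a factor of at most two. On $|\alpha|\le\alpha^*+1$, the derivative of $\log\ell_t$ is bounded by $Ct^2$, and every interval of length $t^{-2}$ has $\pi$-mass at least $ct^{-C}$. This proves the claim.

Let $\beta_t=\sup_\alpha\beta_t(\alpha)$. The claim, $\E m^2\le1$, and two applications of Cauchy--Schwarz give $\sum_t\beta_t\varphi(t)\le C\{\E\varphi(T)^4\}^{1/4}$ for every $\varphi\ge0$. Write $\|T\|_k=(\E T^k)^{1/k}$ and $\Lambda_k=1+\|T\|_{8k}/k$. Then
\begin{equation}
\sum_t\beta_t(1+t/k)^l\le C\Lambda_k^l\qquad\text{for }0\le l\le2k. \label{eq:mom}
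\end{equation}
In particular, $\sum_tP_t(p(\alpha))$ and $H(\alpha)$ converge uniformly on $\mathbb R$, so the former vanishes for all $\alpha$.

\medskip\noindent\underline{Step 2: $H$ is very small in the left tail.}
Write $r=p_1(\alpha)$ and $q(r)=p_0(\alpha)$. The ratio $\phi/\Phi$ is decreasing and asymptotic to $|\alpha|$ at $-\infty$. Hence there is $r_*\le1/2$ such that $1\le d\log q/d\log r\le2$ on $(0,r_*]$.

Let $R_t$ denote $P_t$ or $H_t$. Fix $k$ and put $r'=\min(r_*,k/t)$. On the bidisc $|z_0|\le q(r')$, $|z_1|\le r'$, the bound \eqref{eq:chi} gives $|R_t|\le\beta_te^{4k}$. For $r\le r_*$, the point $(q(r),r)$ lies in this bidisc scaled by $\zeta=\max\{r/r',(r/r')^2\}$. By Cauchy's estimate, the homogeneous part of $R_t$ of degree $l$ is at most $\beta_te^{4k}\zeta^l$ at that point.

Let $R_{t,k}$ be $R_t$ minus its terms of degree below $k$. If $\zeta\le1/2$, we sum the terms of degree at least $k$. If $\zeta>1/2$, we use $|R_t(q(r),r)|\le\beta_t$ and sum the terms of lower degree. Either way, $|R_{t,k}(q(r),r)|\le\beta_t(C\zeta)^k$. Since $1/r'\le(1+t/k)/r_*$, \eqref{eq:mom} yields
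\begin{equation}
\sum_t|R_{t,k}(q(r),r)|\le(Cr\Lambda_k)^k+(Cr\Lambda_k)^{2k}. \label{eq:rem}
\end{equation}
The same bidisc bound and \eqref{eq:mom} show that each Taylor coefficient of $R_t$ is absolutely summable over $t$.

Apply \eqref{eq:rem} to $P_t$. Since $\sum_tP_t(p(\alpha))=0$, \eqref{eq:mono} shows that every Taylor coefficient of $P_t$ sums to zero over $t$. The coefficients of $H_t$ are fixed linear combinations of these, so they sum to zero too. Applying \eqref{eq:rem} to $H_t$ now gives
\begin{equation}
|H(\alpha)|\le e^{-k}\qquad\text{whenever }p_1(\alpha)\le c/\Lambda_k. \label{eq:flat}
\end{equation}

\medskip\noindent\underline{Step 3: propagation.}
Fix $\bar\alpha\in\mathbb R$, on which the constants may now depend. Put $u=\sqrt{p_1}$, $\nu(\alpha)=1+|\alpha|$, and $\epsilon_k=\Lambda_k^{-1/2}$. For $\alpha\le\bar\alpha$ and complex $|\zeta|\le1/\nu(\alpha)$, the Mills ratio bounds give
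\begin{equation}
|p_x(\alpha+\zeta)-p_x(\alpha)|\le C\nu(\alpha)p_x(\alpha)|\zeta|,\qquad
u(\alpha+|\zeta|)-u(\alpha)\ge c\,\nu(\alpha)u(\alpha)|\zeta|. \label{eq:mills}
\end{equation}
Let $\alpha_k$ be the largest $\alpha\le\bar\alpha$ such that $|H|\le e^{-k}$ on $(-\infty,\alpha]$. By \eqref{eq:flat}, $u(\alpha_k)\ge c\epsilon_k$.

Let $\widetilde H(\alpha)$ be the sum of $H_t(p(\alpha))$ over $t\le e^2k\Lambda_k$. This function is entire. By \eqref{eq:mom}, $|H-\widetilde H|\le Ce^{-2k}\le e^{-k}$ on $\mathbb R$ for large $k$. Consider the disc with center $\alpha_k$ and radius
$$\zeta_k=\frac{c'\epsilon_k}{\nu(\alpha_k)u(\alpha_k)}.$$
For a small constant $c'$ we have $\zeta_k\le1/\nu(\alpha_k)$, and \eqref{eq:chi} and \eqref{eq:mills} give $|\widetilde H|\le Ce^{k/4}$ on the disc. On the segment $[\alpha_k-\zeta_k,\alpha_k]$ we have $|\widetilde H|\le2e^{-k}$.

By the two-constants theorem (Ransford 1995, Section 4.3), $\log|\widetilde H|$ is at most the average of the logarithms of these two bounds, weighted by harmonic measure in the slit disc. For an absolute constant $c''>0$, the slit has harmonic measure at least $3/4$ from every point of $(\alpha_k,\alpha_k+c''\zeta_k]$. On that interval $|\widetilde H|\le Ce^{-11k/16}$, so $|H|\le e^{-k/2}$ for large $k$. By \eqref{eq:mills}, for large even $k$,
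\begin{equation}
\text{either}\quad\alpha_{k/2}=\bar\alpha\quad\text{or}\quad u(\alpha_{k/2})\ge u(\alpha_k)+c\epsilon_k. \label{eq:step}
\end{equation}

By Cauchy condensation, (C) is equivalent to $\sum_l(2^l/\|T\|_{2^l})^{1/2}=\infty$, which implies $\sum_l\epsilon_{2^l}=\infty$. Suppose that $\alpha_{2^l}<\bar\alpha$ for some large $l$. The same then holds for all larger $l$, and summing \eqref{eq:step} contradicts $u\le1$. Hence $\alpha_{2^l}=\bar\alpha$ for all large $l$, which means that $H=0$ on $(-\infty,\bar\alpha]$. As $\bar\alpha$ was arbitrary, $H=0$. This proves $s_\infty=0$ in both cases.

\medskip\noindent\underline{No $\sqrt n$-consistent estimator.}
This part uses only $s_\infty=0$ and $\E T<\infty$. The score $s$ has mean zero and lies in $(\ker K^*)^\perp$, the closure of the range of $K$. Given $J>0$, choose a bounded $v$ with $\E v(A)=0$ and $\|s-Kv\|_{L^2}\le1/(2J)$. Put $\theta_n=\theta+J/\sqrt n$ and $d\pi_n=(1-Jv/\sqrt n)\,d\pi$.

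Along this path the model for $(A,W)$ has a smooth root density and finite, continuous Fisher information. It is therefore differentiable in quadratic mean, and so is the model for $W$, with score $J(s-Kv)$ (van der Vaart 1998, Lemma 7.6 and Section 25.5). The total variation distance between $P_{\theta,\pi}^n$ and $P_{\theta_n,\pi_n}^n$ is at most $\sqrt n$ times the $L^2$ distance between the root densities, hence at most $1/4+o(1)$. For large $n$, any estimator thus has error at least $J/(2\sqrt n)$, with probability at least $1/3$, under one of the two distributions. Since $J$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Theorem~\ref{th:est}(ii) shows that (a) implies (c), because Assumption~\ref{as:rank} holds with $b=1$ uniformly over $\pi'\ge\pi/2$. The last part of the preceding proof shows that (c) implies (b). By Theorem~\ref{th:nec}(i), it remains to show that (C) holds when (U) fails.

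This is clear if $T$ is bounded. Otherwise $\omega$ is finite, and $\omega(t)/\sqrt t$ must be eventually nondecreasing, since (U) would hold if it were bounded. Let $t_k=\min\{t:\omega(t)\ge k\}$. For large $k$ and $x\ge1$ we have $\Pr(T>xt_k)\le e^{-k\sqrt x}$. Hence
$$\E(T/t_k)^k\le1+(2k)!/k^{2k}\le5^k,$$
that is, $\|T\|_k\le5t_k$. For large $l$, the terms of (U) with $2^l\le\omega(t)<2^{l+1}$ therefore sum to at most
$$2^{(l+1)/2}\sum_{t\ge t_{2^l}}t^{-3/2}\le C\,(2^l/\|T\|_{2^l})^{1/2}.$$
The series in (U) diverges, so the sum of the right-hand side over $l$ diverges. This is (C).
\end{proof}

\end{document}
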